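# Existence of Distributed Optimal Consensus Protocols for Linear Multi-agent Systems with Input Constraints: An Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse optimal design seeks a cost whose centralized minimizer can be computed from neighbor information. This paper determines when such a cost exists for identical discrete-time stabilizable agents with an invertible state matrix and an input matrix of full column rank. The input cost is quadratic with a given weight $W\otimes R$. The state cost vanishes at consensus and is uniformly positive away from it, but may be nonconvex or discontinuous. The horizon is infinite, or finite with the standard terminal condition. It is shown that: 1) on any digraph, some cost has a distributed, possibly nonlinear, optimal protocol near consensus if and only if an instability index of one agent is smaller than an optimized eigenratio of the graph; 2) if the index is larger, every measurable distributed protocol misses the optimal input by a relative error that no choice of state cost or horizon removes; 3) for diagonal $W$ and bounded inputs, a distributed protocol that is optimal on the whole state space exists if and only if the agent has spectral radius at most one and the two-way links form a connected graph; 4) for Laplacian protocols, the sufficient condition of Li, Yan, Shi and Liu is also necessary, under every positive definite input weight. Two examples illustrate the results.

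## I. INTRODUCTION

A consensus protocol for a multi-agent system (MAS) should use only neighbor information, respect actuator limits, and be optimal for the group. Receding horizon control (RHC) addresses the last two requirements. Its minimizer, however, generally depends on the state of every agent, even when the cost is a sum of local terms. Inverse optimality, which goes back to Kalman [2], suggests choosing the cost so that the minimizer is local.

Li, Yan, Shi and Liu [1] developed this idea for discrete-time linear agents with input constraints. Their optimal protocol requires a symmetrizable Laplacian whose eigenratio $\lambda_2/\lambda_M$ exceeds the critical value $\delta_c$ of a modified Riccati equation. They remark that an optimal protocol may fail to exist otherwise [1, Remark 2]. This leaves open whether the obstruction is real, or whether edge-dependent gains, nonlinear protocols, other state costs or longer horizons can remove it.

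Related work falls into three groups.

*1) Optimal consensus.* Cao and Ren [3] showed that a natural cost for integrators leads to a complete graph. In continuous time, quadratic costs that make a linear Laplacian protocol optimal are constructed in [4], [6] and characterized in [5]. Singular input weights are used in [7], and conditions for a completely decentralized LQR gain are given in [8]. These results concern linear laws and quadratic costs.

*2) RHC-based consensus.* The schemes in [9], [10] solve local problems and establish convergence. The scheme in [11] solves the group problem by iterating between neighbors at each sampling instant. They do not determine when a fixed number of exchanges can produce the exact group optimum.

*3) Instability and input constraints.* You and Xie [12] related consensusability to unstable eigenvalues and the eigenratio. Global consensus with bounded inputs is obtained in [13] for neutrally stable agents and double integrators, and in [14] for more general continuous-time agents through multi-hop relays. Group optimality is not considered there.

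This paper solves the existence problem under Assumption 1, for the costs of Definition 1. The main contributions are as follows.

- For a given input weight $W\otimes R$, some cost has a distributed optimal protocol near consensus if and only if
$$\delta(R)<\rho(\mathcal G,W).$$
The left side comes from one Riccati equation of the agent, and the right side from one semidefinite program on the graph. Nonlinear protocols and nonquadratic state costs do not move the threshold (Theorem 1). Strictly beyond it, the optimal input cannot even be approximated arbitrarily well (Theorem 2).
- For diagonal $W$ and bounded inputs, the same inequality gives a smooth distributed protocol that is optimal on a scaled copy of the maximal consensus region. If $\operatorname{spec}(A)\le1$, it is globally optimal, with arbitrary Jordan blocks allowed (Theorem 3).
- The condition of [1] is necessary and sufficient for Laplacian protocols (Theorem 4). With equal weights on undirected graphs, exponentially unstable agents require vertex expansion, and on a ring they require a number of message rounds proportional to its length (Corollary 1).

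Sections II and III contain the preliminaries and the formulation. Section IV proves the threshold, and Section V treats large initial states. Design conditions are discussed in Section VI, examples follow in Section VII, and Section VIII concludes.

*Notation:* $\|x\|_P^2=x^\top Px$, $|x|_{\mathcal O}$ is the distance from $x$ to a set $\mathcal O$, $\operatorname{spec}(A)$ is the spectral radius, and $\mathbf 1$ is the vector of ones. Matrix inequalities refer to the semidefinite order. A $\mathcal K$-function is continuous, strictly increasing, and zero at zero. The letter $C$ denotes positive constants that may change between occurrences.

## II. GRAPH THEORY AND PRELIMINARY RESULTS

### A. The Optimized Eigenratio

Let $\mathcal G$ be a digraph with $M\ge2$ nodes and Laplacian $\mathcal L$. The set $\mathcal N_i$ consists of $i$ and the nodes from which $i$ receives information. Given $W>0$ in $\mathbb R^{M\times M}$, put
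$$\Pi=I-\frac{\mathbf 1\mathbf 1^\top W}{\mathbf 1^\top W\mathbf 1},\qquad W_\perp=\Pi^\top W\Pi\le W,\qquad \|y\|_\perp=\|y\|_{W_\perp}.$$
Let $\mathcal H$ be the space of symmetric matrices $H$ with $H\mathbf 1=0$ and $(W^{-1}H)_{ij}=0$ for $j\notin\mathcal N_i$. Define
$$\rho=\rho(\mathcal G,W)=\max\{t:\ tW_\perp\le H\le W_\perp\text{ for some }H\in\mathcal H\}\in[0,1].\tag{1}$$
Thus $\rho$ is the best eigenratio of a $W$-self-adjoint Laplacian with real weights on $\mathcal G$. If $W$ is diagonal, symmetry confines $H$ to the two-way links. In that case $\rho>0$ exactly when these links form a connected graph.

The following lemma lets (1) control nonquadratic functions. Its proof combines semidefinite duality, used for related graph problems in [17], with a version of Ásgeirsson's mean value theorem [18]. For symmetric $S$, write
$$\Delta(S)=\|S\mathbf 1\|+\sum_i\sum_{j\notin\mathcal N_i}|(W^{-1}S)_{ij}|.$$

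**Lemma 1.** There are a constant $C$ and bounded random vectors $y_0,y_1$ in $\mathcal Y=\{y:\|y\|_\perp\le1\}$, depending only on $(\mathcal G,W)$, such that
$$\mathbb E\|y_0\|_\perp^2=\frac{\rho}{2M},\qquad \mathbb E\|y_1\|_\perp^2=\frac1{2M},$$
and every function $f$ that is twice continuously differentiable near $\mathcal Y$ satisfies
$$|\mathbb Ef(y_1)-\mathbb Ef(y_0)|\le C\sup_{y\in\mathcal Y}\Delta(\nabla^2f(y)).$$

*Proof.* Restricted to $\mathbf 1^\perp$, program (1) is bounded and strictly feasible, as $H=0$, $t=-1$ shows. Its dual therefore attains the value $\rho$. This gives $\Sigma_0,\Sigma_1\ge0$ with
$$\operatorname{tr}(W_\perp\Sigma_0)=\rho,\quad \operatorname{tr}(W_\perp\Sigma_1)=1,\quad \operatorname{tr}(H(\Sigma_1-\Sigma_0))=0\ \text{ for all }H\in\mathcal H.$$
Since $\Delta$ is a seminorm with kernel $\mathcal H$, we have $|\operatorname{tr}(S(\Sigma_1-\Sigma_0))|\le C\Delta(S)$ for all symmetric $S$.

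Let $J_\theta=[\cos\theta\,\Sigma_0^{1/2},\ \sin\theta\,\Sigma_1^{1/2}]$. It maps the unit ball of $\mathbb R^{2M}$ into $\mathcal Y$, because $\operatorname{tr}(W_\perp J_\theta J_\theta^\top)\le1$. Let $\xi$ be uniform on the unit sphere and $\zeta$ uniform in the unit ball. The divergence theorem gives
$$\frac{d}{d\theta}\mathbb Ef(J_\theta\xi)=\mathbb E\big[\xi^\top\dot J_\theta^\top\nabla f(J_\theta\xi)\big]=\frac{\sin\theta\cos\theta}{2M}\,\mathbb E\operatorname{tr}\big(\nabla^2f(J_\theta\zeta)(\Sigma_1-\Sigma_0)\big).$$
Integrate over $[0,\pi/2]$ and take $y_0=J_0\xi$, $y_1=J_{\pi/2}\xi$. The second moments follow from $\mathbb E\xi\xi^\top=I/(2M)$. ∎

### B. The Instability Index

The following assumption on $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ holds throughout.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $A$ is invertible, and $B$ has full column rank.

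Invertibility is automatic for sampled models of delay-free continuous-time agents. For $R>0$ and $\varepsilon\ge0$, let $P_\varepsilon\ge0$ be the maximal solution of
$$P_\varepsilon=\varepsilon I+A^\top T_\varepsilon A,\qquad T_\varepsilon=P_\varepsilon-P_\varepsilon B(R+B^\top P_\varepsilon B)^{-1}B^\top P_\varepsilon.\tag{2}$$
Put $D_\varepsilon=I-BR^{-1}B^\top T_\varepsilon$. Completing the square gives
$$\|y\|_{T_\varepsilon}^2=\min_u\big(\|u\|_R^2+\|y+Bu\|_{P_\varepsilon}^2\big),\qquad T_\varepsilon=T_\varepsilon BR^{-1}B^\top T_\varepsilon+D_\varepsilon^\top P_\varepsilon D_\varepsilon.\tag{3}$$
We use the following standard facts about the maximal solution [19].

- $\|x_0\|_{P_0}^2$ is the infimum of $\sum_k\|u_k\|_R^2$ over inputs that drive $x_{k+1}=Ax_k+Bu_k$ to zero, and $P_\varepsilon\to P_0$ as $\varepsilon\downarrow0$.
- $\operatorname{Ker}P_0$ is the spectral subspace of $A$ for the closed unit disc.
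- The eigenvalues of $D_0A$ are those of $A$, with each $\lambda$ outside the unit circle replaced by $1/\bar\lambda$.

Let $\delta_\varepsilon\in[0,1)$ be the largest eigenvalue of
$$R^{-1}B^\top T_\varepsilon B=(R+B^\top P_\varepsilon B)^{-1}B^\top P_\varepsilon B.$$
The *instability index* is $\delta=\delta(R)=\delta_0$. Note that $\det D_\varepsilon=\det(I-R^{-1}B^\top T_\varepsilon B)>0$. By the third fact, $\delta=0$ exactly when $\operatorname{spec}(A)\le1$, and for $m=1$,
$$\delta=1-\prod_{|\lambda_i(A)|>1}|\lambda_i(A)|^{-2}.\tag{4}$$

The critical value $\delta_c$ of [15], [16] is the infimum of those $d\in[0,1]$ for which some $S>0$ satisfies
$$S>A^\top SA-d\,A^\top SB(B^\top SB)^{-1}B^\top SA.\tag{5}$$
It is the value in [1] when the tuning parameter $\alpha$ of that paper tends to zero.

**Lemma 2.** $\inf_{R>0}\delta(R)=\delta_c$.

*Proof.* For $\varepsilon>0$ we have $(R+B^\top P_\varepsilon B)^{-1}\le\delta_\varepsilon(B^\top P_\varepsilon B)^{-1}$. So $S=P_\varepsilon$ satisfies (5) with $d=\delta_\varepsilon$, and letting $\varepsilon\downarrow0$ gives $\delta_c\le\delta(R)<1$.

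Conversely, let $d\in(\delta_c,1)$, let $S$ satisfy (5), and take $R=(1/d-1)B^\top SB$. Then $S$ solves the ordinary Riccati equation with input weight $R$ and a positive definite state weight. Hence $P_0\le S$, which gives $\delta(R)\le d$. ∎

## III. PROBLEM FORMULATION

Consider the agents $x^i_{k+1}=Ax^i_k+Bu^i_k$ with $u^i_k\in\mathcal U_i$, where each $\mathcal U_i$ has the origin in its interior. The overall system is
$$X_{k+1}=\bar AX_k+\bar BU_k,\qquad U_k\in\mathcal U=\mathcal U_1\times\dots\times\mathcal U_M,\tag{6}$$
with $\bar A=I_M\otimes A$ and $\bar B=I_M\otimes B$. The consensus set is $\mathcal C=\mathbf 1\otimes\mathbb R^n$. A *tube* is a set $\{X:|X|_{\mathcal C}<r\}$ with $r>0$. Fix an input weight $\bar R>0$.

**Definition 1.** A *design* consists of:

1. a state cost $q:\mathbb R^{Mn}\to[0,\infty)$ with $q=0$ on $\mathcal C$ and $q(X)\ge\alpha(|X|_{\mathcal C})$ for some $\mathcal K$-function $\alpha$;
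2. a horizon $N\in\{1,2,\dots,\infty\}$;
3. if $N<\infty$, a terminal cost $V_{\rm t}:\mathbb R^{Mn}\to[0,\infty]$, zero on $\mathcal C$, such that whenever $V_{\rm t}(X)<\infty$, some $U\in\mathcal U$ satisfies
$$q(X)+\|U\|_{\bar R}^2+V_{\rm t}(\bar AX+\bar BU)\le V_{\rm t}(X).$$

Item 3 is the usual terminal condition [20], with infinite values encoding the terminal set. The costs need not be continuous, convex or sparse.

**Problem 1.** Given $X_0$, minimize $\sum_{l=0}^{N-1}\big(q(X_l)+\|U_l\|_{\bar R}^2\big)+V_{\rm t}(X_N)$ subject to (6). The last term is omitted if $N=\infty$.

Let $V$ be the value function for horizon $N-1$. It equals $V_{\rm t}$ if $N=1$, and it is the infinite-horizon value if $N=\infty$.

**Definition 2.** A map $\phi:\Omega\to\mathcal U$ is an *optimal protocol on $\Omega$* if, for each $X\in\Omega$, the input $\phi(X)$ minimizes $\|U\|_{\bar R}^2+V(\bar AX+\bar BU)$ over $\mathcal U$ and the minimum is finite. A protocol is *distributed* if its $i$th block depends only on the states $x^j$, $j\in\mathcal N_i$.

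In particular, the centralized RHC law is an optimal protocol. Distributed protocols may be nonlinear, differ between agents, and use absolute states.

**Lemma 3.** For every design, $V=0$ on $\mathcal C$ and
$$V(X)\ge q(X)+\inf_{U\in\mathcal U}\big(\|U\|_{\bar R}^2+V(\bar AX+\bar BU)\big).\tag{7}$$
Every state with finite value can be steered to consensus. If $\bar R=W\otimes R$, then
$$V(X)\ge\alpha(|X|_{\mathcal C})+\|X\|_{W_\perp\otimes P_0}^2.\tag{8}$$

*Proof.* On $\mathcal C$ the zero input has zero cost. For $N=\infty$, (7) is the Bellman equation. For finite $N$, item 3 extends any plan by one step without raising its cost, which gives (7). Repeating this yields an infinite plan of no greater cost. If that cost is finite, then $|X_k|_{\mathcal C}\to0$.

Taking the Kronecker product of the matrix inequality in (3) with $W_\perp\le W$ gives
$$\|U\|_{W\otimes R}^2+\|Y+\bar BU\|_{W_\perp\otimes P_0}^2\ge\|Y\|_{W_\perp\otimes T_0}^2.\tag{9}$$
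For $Y=\bar AX_k$, the right side is $\|X_k\|^2_{W_\perp\otimes P_0}$. Summing along the infinite plan bounds its input cost below by $\|X_0\|^2_{W_\perp\otimes P_0}$. Adding $q(X_0)$ proves (8). ∎

The next lemma builds a design from a potential by a quadratic sup-convolution, in the spirit of [25].

**Lemma 4.** Let $F\ge0$ be smooth and invariant under translations along $\mathcal C$, with $F(0)=0$. Suppose $\bar B^\top\nabla^2F\bar B\le\sigma\bar R$ everywhere, for some $\sigma<2$. Define
$$V_F(X)=\max_{U\in\mathbb R^{Mm}}\big(F(X-\bar BU)-\|U\|_{\bar R}^2\big),$$
$$q_F(X)=V_F(X)-F(\bar AX),\qquad \phi_F(X)=-\tfrac12\bar R^{-1}\bar B^\top\nabla F(\bar AX).$$
Then
$$q_F(X)+\|U\|_{\bar R}^2+V_F(\bar AX+\bar BU)\ge V_F(X),\tag{10}$$
with equality exactly at $U=\phi_F(X)$.

Suppose also that $q_F\ge\alpha(|\cdot|_{\mathcal C})$ for a $\mathcal K$-function $\alpha$, and that $\Omega\supseteq\mathcal C$ is forward invariant under $\phi_F$, with $\phi_F(\Omega)\subseteq\mathcal U$. Let $V_{\rm t}$ equal $V_F$ on $\Omega$ and $\infty$ elsewhere. Then, for every $N$, these costs form a design for which $\phi_F$ is the unique optimal protocol on $\Omega$. The set $\mathcal C$ is stable and attracts all of $\Omega$.

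*Proof.* The maximized function is uniformly strongly concave in $U$. So $V_F$ is finite, continuous, nonnegative and invariant along $\mathcal C$. It vanishes on $\mathcal C$, where $\nabla F=0$.

By definition, $\|U\|_{\bar R}^2+V_F(Y+\bar BU)\ge F(Y)$. Equality holds exactly when $U$ is the maximizer at $Y+\bar BU$, that is, when $\bar B^\top\nabla F(Y)+2\bar RU=0$. Taking $Y=\bar AX$ proves (10). Its equality case gives the terminal condition.

Summing (10) along the closed loop shows that the cost from $X_0\in\Omega$ is at most $V_F(X_0)$. Hence $|X_k|_{\mathcal C}\to0$, and stability follows from $\alpha(|X_k|_{\mathcal C})\le V_F(X_k)\le V_F(X_0)$. Summing (10) along any plan bounds its cost below by $V_F(X_0)$; for $N=\infty$ we use that finite cost forces $V_F(X_k)\to0$. Thus $V\ge V_F$, with equality on $\Omega$, and optimality and uniqueness follow from (10). ∎

## IV. OPTIMAL CONSENSUS FOR SUBSYSTEMS WITH GENERAL DYNAMICS

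We first show that an optimal protocol is a gradient on a certain subspace. We then construct optimal protocols, and combine the two steps to obtain the threshold.

### A. Properties of Optimal Protocols

For $\omega\in\mathbb R^{Mm}$, put $X(\omega)=\bar A^{-1}\bar B\omega$ and $|\omega|_*=\min_w\|\omega-\mathbf 1\otimes w\|_{\bar R}$. Define
$$J(\omega)=\inf_{U\in\mathcal U}\big(\|U\|_{\bar R}^2+V(\bar B(\omega+U))\big).$$

**Lemma 5.** Let $\phi$ be optimal on a tube. There is $r_0>0$ such that, whenever $|\omega|_*<r_0$ and $\|d\|_{\bar R}<r_0$,
$$\|\phi(X(\omega))\|_{\bar R}^2\le J(\omega)\le|\omega|_*^2,\tag{11}$$
$$J(\omega+d)\le J(\omega)-2d^\top\bar R\,\phi(X(\omega))+\|d\|_{\bar R}^2.\tag{12}$$
On $\{|\omega|_*<r_0\}$, the restriction of $J$ to any linear subspace is locally Lipschitz, with differential $d\mapsto-2d^\top\bar R\phi(X(\omega))$ almost everywhere in that subspace.

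*Proof.* Choose $r_0$ so that $X(\omega)$ lies in the tube and $\mathcal U$ contains the $\bar R$-ball of radius $2r_0$. An input $\mathbf 1\otimes w-\omega$ of norm $|\omega|_*$ reaches $\mathcal C$ in one step, which gives (11).

The input $\phi(X(\omega))-d$ is admissible. From $X(\omega+d)$ it reaches the same successor as $\phi$ does from $X(\omega)$, which gives (12). Applying (12) at each of two nearby points gives the Lipschitz property. Rademacher's theorem gives differentiability almost everywhere, and (12) with $\pm d\to0$ identifies the differential. ∎

### B. Optimal Consensus Protocol Design

Let $\bar R=W\otimes R$ and suppose $\delta<\rho$. By (1), we can fix $H\in\mathcal H$ with
$$W_\perp\le H\le\rho^{-1}W_\perp.\tag{13}$$
For $\varepsilon\ge0$ with $\delta_\varepsilon<\rho$, consider $F=F_1+F_2$, where $F_1(Y)=\|Y\|_{H\otimes T_\varepsilon}^2$. The function $F_2\ge0$ is smooth, invariant along $\mathcal C$, zero at the origin, and satisfies
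$$\bar B^\top\nabla^2F_2\bar B\le(1-\delta_\varepsilon/\rho)\bar R.\tag{14}$$
Then the Hessian condition of Lemma 4 holds with $\sigma=1+\delta_\varepsilon/\rho$. The term $F_2$ is needed only in Section V.

**Lemma 6.** Write $X=(I\otimes D_\varepsilon)Y$. For every $U_1\in\mathbb R^{Mm}$,
$$q_F(X)\ge\varepsilon\|X\|_{H\otimes I}^2+F_2(Y-\bar BU_1)-F_2\big((I\otimes AD_\varepsilon)Y\big)-\|U_1\|_{H\otimes R}^2.\tag{15}$$

*Proof.* Let $U_0=-(I\otimes R^{-1}B^\top T_\varepsilon)Y$, so that $X=Y+\bar BU_0$. In the definition of $V_F(X)$, try $U=(\Pi\otimes I)(U_0+U_1)$. Then $X-\bar BU$ equals $Y-\bar BU_1$ modulo $\mathcal C$, and (13) gives $\|U\|_{\bar R}^2\le\|U_0+U_1\|_{H\otimes R}^2$. By convexity of $F_1$, (2) and (3),
$$\begin{aligned}F_1(Y-\bar BU_1)&\ge F_1(Y)+2U_1^\top(H\otimes R)U_0\\&=F_1(\bar AX)+\varepsilon\|X\|_{H\otimes I}^2+\|U_0+U_1\|_{H\otimes R}^2-\|U_1\|_{H\otimes R}^2.\end{aligned}$$
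Substitution into $q_F(X)\ge F(X-\bar BU)-\|U\|_{\bar R}^2-F(\bar AX)$ gives (15). ∎

### C. The Existence Threshold

**Theorem 1.** Let Assumption 1 hold and let $\bar R=W\otimes R$ with $W,R>0$. The following are equivalent:

1. Some design has a distributed optimal protocol on some tube.
2. $\delta(R)<\rho(\mathcal G,W)$.
3. There are a quadratic state cost and a quadratic terminal cost on a terminal set for which one linear distributed protocol is optimal on a tube for every horizon, and makes $\mathcal C$ asymptotically stable.

In statement 3, one may take $H$ as in (13), a small $\varepsilon>0$, and
$$U=-(W^{-1}H\otimes R^{-1}B^\top T_\varepsilon A)X.\tag{16}$$
Without input constraints, this protocol is optimal on the whole state space.

*Proof.* Statement 3 clearly implies statement 1.

*2 implies 3.* Choose $\varepsilon>0$ with $\delta_\varepsilon<\rho$, and take $F_2=0$. Then $V_F$ and $q_F$ are quadratic, and $\phi_F$ is (16), which is distributed because $H\in\mathcal H$. Lemma 6 with $U_1=0$ gives $q_F(X)\ge\varepsilon\|X\|^2_{H\otimes I}$. By (10), $\Omega=\{V_F\le\beta\}$ is forward invariant. It contains a tube, and $\phi_F(\Omega)\subseteq\mathcal U$ for small $\beta>0$. Lemma 4 now applies. Without constraints, take $\Omega=\mathbb R^{Mn}$.

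*1 implies 2.* We prove an estimate that will also give Theorem 2. Let $\phi$ be optimal on a tube. Let $\psi$ be a distributed map with $\|\psi(X)-\phi(X)\|\le\nu|X|_{\mathcal C}$ on that tube, where either $\psi=\phi$ or $\psi$ is Borel measurable. The constants $C$ below depend only on $A,B,R,W,\mathcal G$.

*Step 1: Restriction to one input direction.* Choose $v$ with $\|v\|_R=1$ and $\|Bv\|_{T_0}^2=\delta$, and let $r=r_0/3$. For $\|y\|_\perp<3$, define
$$f(y)=r^{-2}J(ry\otimes v),\qquad g(y)=-r^{-1}(I\otimes v^\top R)\,\phi(X(ry\otimes v)).$$
Define $\tilde g$ in the same way from $\psi$. Lemma 5 gives
$$f(y)\le\|y\|_\perp^2,\qquad \|g(y)\|_W\le3,\qquad \nabla f=2Wg\ \text{ almost everywhere}.$$
In particular, $g$ is Lebesgue measurable. Moreover, $\|\tilde g-g\|\le C\nu$, and $\tilde g_i$ does not depend on $y_j$ for $j\notin\mathcal N_i$.

*Step 2: A lower bound.* By (8), $f\ge\underline f$, where
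$$\underline f(y)=\min_{U\in\mathbb R^{Mm}}\Big(\|U\|_{\bar R}^2+\|Z\|_{W_\perp\otimes P_0}^2+r^{-2}\alpha(r|Z|_{\mathcal C})\Big),\qquad Z=\bar B(y\otimes v+U).$$
This function is continuous and invariant along $\mathbf 1$. By (9), $\underline f(y)\ge\delta\|y\|_\perp^2$.

The inequality is strict when $\|y\|_\perp>0$. Indeed, if the minimizing $Z$ lies outside $\mathcal C$, the last term is positive. If it lies in $\mathcal C$, the full column rank of $B$ gives $\|U\|_{\bar R}^2\ge\|y\|_\perp^2$, and $\delta<1$.

*Step 3: Smoothing.* Let $z$ have a fixed smooth density supported in $\{\|z\|_W\le1\}$. For $0<\eta\le1$, let $s$ be independent of $z$ and uniform on $[-1/\eta,1/\eta]$. Put
$$f^\eta(y)=\mathbb Ef(y+\eta z+s\mathbf 1),$$
and define $g^\eta$ and $\tilde g^\eta$ likewise. These functions are smooth for $\|y\|_\perp<2$, and $\nabla f^\eta=2Wg^\eta$.

Since $g$ is bounded, the average over $s$ gives $\|\nabla^2f^\eta\,\mathbf 1\|\le C\eta$. For $j\notin\mathcal N_i$ we have $\partial_j\tilde g_i^\eta=0$, so differentiating the density of $z$ gives
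$$|\partial_jg_i^\eta|=|\partial_j(g_i-\tilde g_i)^\eta|\le C\nu/\eta.$$
Thus $\Delta(\nabla^2f^\eta)\le C(\eta+\nu/\eta)$. Lemma 1, with $y_0,y_1$ independent of $z$, and the two bounds on $f$ yield
$$\mathbb E\,\underline f(y_1+\eta z)\le\mathbb E\|y_0+\eta z\|_\perp^2+C(\eta+\nu/\eta).\tag{17}$$

*Step 4: Conclusion.* Under statement 1, take $\psi=\phi$ and $\nu=0$, and let $\eta\downarrow0$. Since $\|y_1\|_\perp>0$ with positive probability,
$$\frac{\delta}{2M}<\mathbb E\,\underline f(y_1)\le\frac{\rho}{2M}.\qquad∎$$

**Theorem 2.** In the setting of Theorem 1, suppose $\delta>\rho$. There is $c>0$, depending only on $A,B,R,W,\mathcal G$, with the following property. For every design, every optimal protocol $\phi$ on a tube $\Omega$, and every Borel measurable distributed map $\psi$,
$$\sup_{X\in\Omega\setminus\mathcal C}\frac{\|\psi(X)-\phi(X)\|}{|X|_{\mathcal C}}\ge c.$$

*Proof.* Let the supremum be $\nu<\infty$. Points of $\mathcal C$ correspond to a null set of $y$, so they do not affect (17). Using $\underline f\ge\delta\|\cdot\|_\perp^2$ in (17) gives $\delta-\rho\le C(\eta+\nu/\eta)$. Fix $\eta\in(0,1]$ with $C\eta\le(\delta-\rho)/2$. Then $\nu\ge\eta(\delta-\rho)/(2C)$. ∎

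**Remark 1.** For single-input agents, every $\bar R>0$ has the form $W\otimes R$. Theorems 1 and 2 then cover all positive definite quadratic input costs.

**Remark 2.** Let $\mathcal G^h$ have a link from $j$ to $i$ whenever $\mathcal G$ has a path of length at most $h$ from $j$ to $i$. Suppose each agent initially knows only its own state, and a deterministic solver uses $h$ message rounds per sampling instant. Its first move is distributed on $\mathcal G^h$, whatever its memory or message size. Hence, for some design, such a solver can reproduce centralized RHC from every initial state in a tube if and only if $\delta<\rho(\mathcal G^h,W)$.

## V. CONSTRAINED CONSENSUS FROM LARGE INITIAL STATES

The linear protocol (16) violates bounded input constraints far from consensus. In this section, its small-gain part is replaced by a bounded nonlinear term, while exact optimality is retained.

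### A. A Low-Gain Potential

The construction uses the implicit gain scheduling of [21] and the parametric Lyapunov equation of [22]. The additional estimate needed for optimality is the Hessian bound.

**Lemma 7.** Let $(\hat A,B)$ be stabilizable with $\operatorname{spec}(\hat A)\le1$. There is $C_1>0$ such that, for each sufficiently small $\gamma_0>0$, some smooth, even, positive definite and radially unbounded function $p$ satisfies, for all $z$,
$$\|B^\top\nabla p(z)\|^2\le C_1\gamma_0,\qquad \|B^\top\nabla^2p(z)B\|\le C_1\gamma_0,\tag{18}$$
$$p(\hat Az)-p(z)\le C_1\|B^\top\nabla p(z)\|^2-\frac{\gamma_0}{C_1}\frac{p(z)}{1+p(z)}.\tag{19}$$

*Proof.* All constants depend only on $(\hat A,B)$.

*Step 1: A family of quadratic forms.* Choose coordinates in which $\hat A=\operatorname{diag}(A_c,A_s)$, where $A_c$ has its spectrum on the unit circle and $A_s$ is Schur stable. Partition $B$ into $B_c,B_s$, and omit empty blocks. Let $P_s-A_s^\top P_sA_s=I$, and set
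$$G_\gamma=\sum_{k\ge0}e^{-\gamma k}A_c^{-k}B_cB_c^\top(A_c^{-k})^\top>0,\qquad S_\gamma=\operatorname{diag}(G_\gamma^{-1},\gamma P_s).$$
With primes denoting derivatives in $\gamma$, we claim that for small $\gamma>0$,
$$\|B^\top S_\gamma B\|\le C\gamma,\qquad \hat A^\top S_\gamma\hat A\le(1-\gamma/2)S_\gamma+4S_\gamma BB^\top S_\gamma,\tag{20}$$
$$0\le\gamma S_\gamma'\le CS_\gamma,\qquad \pm\gamma^2S_\gamma''\le CS_\gamma.\tag{21}$$

Write $G=G_\gamma$. Then $G-B_cB_c^\top=e^{-\gamma}A_c^{-1}GA_c^{-\top}>0$. So $I-B_c^\top G^{-1}B_c$ has eigenvalues in $(0,1]$ and determinant at least $e^{-n\gamma}$. Hence $\|B_c^\top G^{-1}B_c\|\le n\gamma$, which gives the first bound in (20). The matrix inversion lemma gives
$$A_c^\top G^{-1}A_c=e^{-\gamma}(G-B_cB_c^\top)^{-1}\le(1-\gamma/2)G^{-1}+2G^{-1}B_cB_c^\top G^{-1}.$$
Also,
$$2\|B_c^\top G^{-1}z_c\|^2\le4\|B^\top S_\gamma z\|^2+4\gamma^2\|B_s^\top P_sz_s\|^2.$$
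For small $\gamma$ we have $A_s^\top P_sA_s+4\gamma P_sB_sB_s^\top P_s\le(1-\gamma/2)P_s$. Together these prove (20).

The function $\det G_\gamma$ is rational in $e^{-\gamma}$, so its logarithmic derivative is $O(1/\gamma)$. Since $-G'\ge0$ and $\operatorname{tr}(-G^{-1}G')=-(\log\det G)'$, we obtain $0\le-\gamma G'\le CG$. Integration gives $G_{\gamma/2}\le CG_\gamma$. The bound $(\gamma k)^2e^{-\gamma k}\le3e^{-\gamma k/2}$ then gives $0\le\gamma^2G''\le CG$. Differentiating $G^{-1}$ twice yields (21).

*Step 2: The potential.* Let $\Psi(t)=S_{\gamma_0/(1+t)}$. By (21), for $t\ge0$,
$$0\le-\dot\Psi\le\frac{C\Psi}{1+t},\qquad \pm\ddot\Psi\le\frac{C\Psi}{(1+t)^2}.\tag{22}$$
Define $p(z)$ as the unique solution $t\ge0$ of $t=\|z\|_{\Psi(t)}^2$. It is even and positive definite. It is radially unbounded because $p(z)\le t$ implies $\|z\|_{\Psi(t)}^2\le t$. By the implicit function theorem it is smooth, with
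$$\nabla p=2\Psi z/\beta,\qquad \beta=1-z^\top\dot\Psi z\in[1,1+C],$$
where $\Psi$ is evaluated at $p(z)$. Its first two derivatives in a direction $d$ satisfy $|p_d|\le2\|d\|_\Psi\sqrt p$ and
$$\beta\,p_{dd}=2\|d\|_\Psi^2+4p_d\,d^\top\dot\Psi z+p_d^2\,z^\top\ddot\Psi z.$$
By (22), $|p_{dd}|\le C\|d\|_\Psi^2$. For $d=Bw$, (20) gives $\|d\|_\Psi^2\le C\gamma_0\|w\|^2/(1+p)$. This proves (18).

*Step 3: The decrease.* Put $t=p(z)$, $t^+=p(\hat Az)$ and $\chi(s)=\|\hat Az\|_{\Psi(s)}^2$. The function $\chi$ is nonincreasing, and $\chi(t^+)=t^+$. By (20),
$$\chi(t)-t\le b-a,\qquad a=\frac{\gamma_0t}{2(1+t)},\quad b=\beta^2\|B^\top\nabla p(z)\|^2.$$
If $t^+\ge t$, then $t^+-t\le\chi(t)-t\le b-a$. If $t^+<t$, then (22) gives $-\dot\chi(s)\le Ct^+/(1+s)\le C$ on $[t^+,t]$, so $(1+C)(t^+-t)\le\chi(t)-t$. In both cases $t^+-t\le b-a/(1+C)$, which gives (19). ∎

### B. Feasibility, Optimality and Consensus

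Let $\mathcal X$ be the set of all states that some admissible centralized input sequence steers to consensus.

**Theorem 3.** Let Assumption 1 hold, let the sets $\mathcal U_i$ be bounded, and let $\bar R=W\otimes R$ with $W$ diagonal.

1. If $\delta<\rho$, there are $\kappa>0$, a forward invariant set $\Omega\supseteq\kappa\mathcal X$, a continuous state cost, a terminal cost, and a smooth distributed protocol that is optimal on $\Omega$ for every horizon. The protocol uses only relative states, and it achieves consensus from $\Omega$ within the input constraints.
2. Some design has a distributed optimal protocol on all of $\mathbb R^{Mn}$ if and only if $\operatorname{spec}(A)\le1$ and the two-way links of $\mathcal G$ form a connected graph. In that case, part 1 holds with $\Omega=\mathbb R^{Mn}$.

*Proof.* *Step 1: The protocol.* Since $\rho>0$, the two-way links contain a spanning tree $\mathcal T$. Let $\hat A=AD_0$. The pair $(\hat A,B)$ is similar to $(D_0A,D_0B)$. Here $D_0A$ is obtained from $A$ by state feedback, and $D_0B=B(I-R^{-1}B^\top T_0B)$ has the same range as $B$. So Lemma 7 applies to $(\hat A,B)$.

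In Section IV-B, take $\varepsilon=0$ and
$$F_2(Y)=\mu\sum_{\{i,j\}\in\mathcal T}p(y^i-y^j).$$
The constant $\mu$ is fixed below, independently of $\gamma_0$. By (18), condition (14) then holds for small $\gamma_0$. The protocol $\phi_F$ is
$$u^i=-\frac{R^{-1}B^\top}{W_{ii}}\Big[\sum_{j\in\mathcal N_i}H_{ij}T_0A(x^j-x^i)+\frac\mu2\sum_{j:\{i,j\}\in\mathcal T}\nabla p\big(A(x^i-x^j)\big)\Big].\tag{23}$$

*Step 2: Positivity of the state cost.* Orient the tree, and let $Y$ be as in Lemma 6. For $e=(i,j)$, put $z_e=y^i-y^j$ and $b_e=B^\top\nabla p(z_e)$. Differences along a tree can be prescribed freely. So there is $U_1$ with $u_1^i-u_1^j=-2C_1b_e$ and
$$\|U_1\|_{H\otimes R}^2\le C_2\sum_e\|b_e\|^2,$$
where $C_2$ does not depend on $\gamma_0$. If $4C_1^2\gamma_0\le1$, Taylor's formula and (18) give
$$p(z_e+2C_1Bb_e)\ge p(z_e)+\tfrac32C_1\|b_e\|^2.$$
Set $\mu=2C_2/C_1$. Then (15) and (19) yield
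$$q_F(X)\ge\frac{\mu\gamma_0}{C_1}\sum_e\frac{p(z_e)}{1+p(z_e)}.$$
On $\mathbb R^{Mn}/\mathcal C$, the right side is continuous, positive definite and bounded away from zero at infinity. It therefore dominates a $\mathcal K$-function of $|X|_{\mathcal C}$.

*Step 3: An invariant set.* Write $\phi_F(X)=-\bar KX+\phi_2(X)$, where $\bar K$ is the gain in (16) at $\varepsilon=0$. By (18), $\|\phi_2\|\le C\sqrt{\gamma_0}$ everywhere.

The subspace $\mathcal Z=\operatorname{Ker}(W_\perp\otimes P_0)$ contains $\mathcal C$, is $\bar A$-invariant, and is annihilated by $\bar K$. Let $[X]$ be the class of $X$ modulo $\mathcal Z$. On this quotient, $\bar A$ induces a map $A_u$ whose eigenvalues lie outside the unit circle, and $\bar A-\bar B\bar K$ induces a map $\Lambda$.

Lemma 6 with $F_2=0$ gives $q_{F_1}\ge0$. For $X^+=(\bar A-\bar B\bar K)X$, the equality case of (10) therefore gives
$$\|X^+\|_{H\otimes P_0}^2\le V_{F_1}(X^+)=\|X\|_{H\otimes P_0}^2-\|\bar KX\|_{\bar R}^2.$$
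The form $H\otimes P_0$ is positive definite on the quotient. So an eigenvalue of $\Lambda$ of modulus at least one would have modulus one and an eigenvector annihilated by $\bar K$. It would then be an eigenvalue of $A_u$, which is impossible. Hence $\Lambda$ is a strict contraction in some norm.

In that norm, let $\Omega=\{X:\|[X]\|\le r\}$. Choose $r>0$ so that $2\bar K\Omega$ lies in a ball about the origin contained in $\mathcal U$. For sufficiently small $\gamma_0$, the set $\Omega$ is forward invariant under $\phi_F$, and $\phi_F(\Omega)\subseteq\mathcal U$. Lemma 4 gives optimality and consensus.

If $X_0\in\mathcal X$, then $[X_0]=-\sum_{k\ge0}A_u^{-k-1}[\bar BU_k]$ for some admissible inputs. So $[\mathcal X]$ is bounded, and $\kappa\mathcal X\subseteq\Omega$ for some $\kappa>0$. This proves part 1.

*Step 4: The global case.* If $\operatorname{spec}(A)\le1$ and the two-way links are connected, then $0=\delta<\rho$. The quotient is trivial, so $\Omega=\mathbb R^{Mn}$.

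Conversely, a globally optimal distributed protocol gives $\rho>0$ by Theorem 1, and $\mathcal X=\mathbb R^{Mn}$ by Lemma 3. As $[\mathcal X]$ is bounded, the quotient is trivial. Thus $P_0=0$ and $\operatorname{spec}(A)\le1$. ∎

**Remark 3.** The cost $q_F$ is shaped so that its unconstrained optimum is admissible on $\Omega$. It need not be convex or a sum of local terms, but the agents never evaluate it. The choice of $H$, $\mathcal T$, $\mu$ and $\gamma_0$ uses the whole graph offline. Online, (23) needs one exchange of states and one monotone scalar equation per tree edge.

## VI. DISCUSSIONS ON DESIGN CONDITIONS

### A. Conditions for Laplacian Protocols

We now fix the protocol class of [1] and let the input weight be arbitrary.

**Theorem 4.** Let Assumption 1 hold and let $\mathcal G$ contain a spanning tree. There exist $K$, $\bar R>0$ and a design for which $U=-(\mathcal L\otimes K)X$ is optimal on a tube if and only if $\mathcal L$ is diagonalizable with real eigenvalues $0<\lambda_2\le\dots\le\lambda_M$ besides zero, and
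$$\lambda_2/\lambda_M>\delta_c.$$

*Proof.* *Sufficiency.* Write $\mathcal L=E^{-1}\operatorname{diag}(0,\lambda_2,\dots,\lambda_M)E$ and let $W=E^\top E$. Then $H=W\mathcal L/\lambda_2$ satisfies (13) with $\lambda_2/\lambda_M$ in place of $\rho$. By Lemma 2, some $R$ has $\delta(R)<\lambda_2/\lambda_M$. The construction of (16) applies unchanged and gives a protocol of the required form.

*Necessity.* Let $\Theta=KA^{-1}B$ and $\Phi=\bar R(\mathcal L\otimes\Theta)$. By Lemma 5, $\nabla J(\omega)=2\Phi\omega$ almost everywhere near zero. So $\Phi$ is symmetric, $J(\omega)=\omega^\top\Phi\omega$ near zero, and $0\le\Phi\le\bar R$. Hence $\mathcal L\otimes\Theta$ is diagonalizable with spectrum in $[0,1]$.

If $J(\omega)=0$, the optimal input is zero and $\bar B\omega\in\mathcal C$. Thus $\operatorname{Ker}\Phi\subseteq\mathbf 1\otimes\mathbb R^m$, and $\Theta$ is invertible. For each eigenvalue $\theta$ of $\Theta$, the matrix $\theta\mathcal L$ is a restriction of $\mathcal L\otimes\Theta$ to an invariant subspace. It is therefore diagonalizable with spectrum in $[0,1]$. Since $\operatorname{tr}\mathcal L>0$, we get $\theta>0$. So $\mathcal L$ is diagonalizable with real spectrum, and $\theta\le1/\lambda_M$.

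Let $\xi$ be a real eigenvector for $\lambda_2$, and put $R=(\xi\otimes I)^\top\bar R(\xi\otimes I)$. Then $R\Theta$ is symmetric, and for small $w$,
$$J(\xi\otimes w)=\lambda_2w^\top R\Theta w\le(\lambda_2/\lambda_M)\|w\|_R^2.\tag{24}$$
With $T_0$ computed for this $R$, choose a small $w\ne0$ with $\|Bw\|_{T_0}^2=\delta(R)\|w\|_R^2$. The closed loop from $X(\xi\otimes w)$ has the form $X_k=\xi\otimes x_k$, $U_k=\xi\otimes u_k$. Induction with (7) gives $\alpha(|X_k|_{\mathcal C})\le V(X_k)\le J(\xi\otimes w)$ for $k\ge1$, so the trajectory stays in the tube. Summing (7) shows that $x_k\to0$ and
$$J(\xi\otimes w)\ge\alpha(|X_1|_{\mathcal C})+\sum_{k\ge0}\|u_k\|_R^2\ge\alpha(|X_1|_{\mathcal C})+\delta(R)\|w\|_R^2.$$
If $x_1=0$, then $u_0=-w$ and $J(\xi\otimes w)\ge\|w\|_R^2$. In either case, $J(\xi\otimes w)>\delta(R)\|w\|_R^2$. By (24) and Lemma 2, $\lambda_2/\lambda_M>\delta(R)\ge\delta_c$. ∎

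### B. Conditions for Network Topology

The estimates below use standard tools: vertex cuts as in [23], and Chebyshev polynomials as in [24].

**Corollary 1.** Let Assumption 1 hold, let $\mathcal G$ be undirected and connected, and let $\bar R=I_M\otimes R$.

1. If $\mathcal G$ is edge-transitive, some design has a distributed optimal protocol on a tube if and only if $\delta<\lambda_2/\lambda_M$.
2. If such a design exists, every nonempty node set $\mathcal S$ with $|\mathcal S|\le M/2$ satisfies $|\partial\mathcal S|>\delta|\mathcal S|/2$. Here $\partial\mathcal S$ is the set of nodes of $\mathcal S$ with a neighbor outside $\mathcal S$.
3. On a ring, the least number $h^*$ of message rounds in Remark 2 satisfies
$$\frac M\pi\Big(\sqrt\delta-\frac\delta2\Big)<h^*\le\frac M\pi\operatorname{artanh}\sqrt\delta+1.$$

*Proof.* Let $H$ be optimal in (1).

1) Averaging $H$ over the automorphisms of $\mathcal G$ gives an optimal multiple of $\mathcal L$. So $\rho=\lambda_2/\lambda_M$.

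2) Let $a$ and $b$ be the indicator vectors of $\mathcal S$ and $\partial\mathcal S$. Since $Ha$ vanishes on $\mathcal S\setminus\partial\mathcal S$, we have $a^\top Ha=b^\top Ha$. By the Cauchy–Schwarz inequality,
$$\rho|\mathcal S|/2\le a^\top Ha\le b^\top Hb\le|\partial\mathcal S|.$$

3) Put $\tau=\pi h/M$ and $\ell=\sin^2(\pi/M)$. The nonzero eigenvalues of $\mathcal L/4$ lie in $[\ell,1]$. With $\mathsf c_h$ the Chebyshev polynomial of degree $h$, the matrix
$$\mathsf c_h\Big(\frac{1+\ell}{1-\ell}\Big)I-\mathsf c_h\Big(\frac{(1+\ell)I-\mathcal L/2}{1-\ell}\Big)$$
is supported on $\mathcal G^h$ and annihilates $\mathbf 1$. Its eigenratio is at least $\tanh^2(h\operatorname{artanh}\sqrt\ell)\ge\tanh^2\tau$. This gives the upper bound.

For the lower bound we may assume $\tau<1$. After averaging over rotations, an optimal matrix for $\mathcal G^h$ has eigenvalues $s(2\pi k/M)\in[0,1]$, where $s$ is an even trigonometric polynomial of degree at most $h$ with $s(0)=0$. Let $\beta=\|s-\frac12\|_\infty$. Bernstein's inequality gives $\|s'\|_\infty\le h\beta$ and $\|s''\|_\infty\le h^2\beta$. Every angle lies within $\pi/M$ of a grid point, so $\beta\le\frac12+\tau\beta$. Therefore
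$$\rho(\mathcal G^h,I)\le s(2\pi/M)\le2\tau^2\beta\le\frac{\tau^2}{1-\tau}.$$
The requirement $\delta<\tau^2/(1-\tau)$ implies $\tau>\sqrt\delta-\delta/2$. ∎

**Remark 4.** The weights matter. On a rooted spanning tree of two-way links, let $W$ be diagonal with $W_{ii}=\tau^{\operatorname{depth}(i)}$. Let $H$ be the Laplacian that gives weight $W_{ii}$ to the edge between $i$ and its parent. As $\tau\downarrow0$, $W^{-1}H$ tends to a triangular matrix with diagonal $(0,1,\dots,1)$, so $\rho\to1$. Thus any instability can be accommodated if effort is priced so unequally that the network approaches a leader–follower hierarchy.

## VII. EXAMPLES

### A. Example: Unstable Case

The unstable single-input agent in [1] has characteristic polynomial $z^3-1.1z^2-0.2z+0.2$. Its roots lie in $(-1,0)$, $(0,1)$ and $(1.118,1.120)$. By (4), $0.1999<\delta<0.2029$.

Place $M$ such agents on a ring with $W=I$. Then $\rho=\sin^2(\pi/M)$ for even $M$, and $\rho=4\sin^2(\pi/(2M))$ for odd $M$.

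| $M$ | 4 | 5 | 6 | 7 | 8 | 13 |
|---|---|---|---|---|---|---|
| $\rho$ | 0.500 | 0.382 | 0.250 | 0.198 | 0.146 | 0.058 |

So a distributed optimal protocol exists exactly for $M\le6$. By comparison, Laplacian feedback of the unstable mode $\lambda_u$ reaches consensus locally whenever $\lambda_2/\lambda_M>(\lambda_u-1)/(\lambda_u+1)\approx0.056$ [12], which holds up to $M=13$. For $M=100$, Corollary 1 shows that the best design needs between 12 and 16 message rounds.

### B. Example: Critically Unstable Case

Let $A$ be a Jordan block of any size with eigenvalue one, let $B$ be the last unit vector, and impose $|u^i|\le1$. Take $W$ diagonal. On an undirected ring of any length, (23) with $T_0=0$ is globally optimal for the cost $q_F$ and achieves global consensus.

On a directed ring with $M\ge3$, there are no two-way links, so $\rho=0$. No design with diagonal $W$ then has a distributed optimal protocol, even for single integrators.

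## VIII. CONCLUSIONS

For agents satisfying Assumption 1 and an input weight $W\otimes R$, centralized RHC can be made exactly distributed near consensus if and only if $\delta(R)<\rho(\mathcal G,W)$. Necessity covers nonlinear protocols and all the designs of Definition 1, while a linear protocol and a quadratic cost suffice. For diagonal $W$ and bounded inputs, optimality extends to a scaled copy of the maximal consensus region, and to the whole state space when $\operatorname{spec}(A)\le1$. Singular $A$, nonquadratic input costs, and general protocols under non-Kronecker multi-input weights are not covered.
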